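# Tight Moment Bounds for $f$-Divergences and the Optimistic Score Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest $f$-divergence between two distributions on $\mathbb R^d$ with prescribed mean vectors and covariance matrices, for every convex $f$ and every $d$. The natural candidate minimizer sits on the $d+1$ critical points of the optimistic score ratio of Nguyen, Si and Blanchet, and its masses are the optimistic scores. We give a necessary and sufficient condition on $f$ for this candidate to be optimal. For $d=1$, this solves Nishiyama's open problem of characterizing the $f$-divergences whose mean-variance bound is attained by two-point distributions. The condition is strictly weaker than matrix convexity of order $d+1$, and it becomes strictly stronger with each added dimension. We also find closed forms in two cases where the candidate fails: Rényi divergences of order above two, and the worst-case Bayes error.

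## 1. Introduction

Suppose that two classes are described only by their mean vectors $\mu_0,\mu_1\in\mathbb R^d$ and their positive definite covariance matrices $\Sigma_0,\Sigma_1$. We ask how similar the class-conditional distributions can be. Write $\theta=(\mu_0,\Sigma_0,\mu_1,\Sigma_1)$, and let $\mathcal M(\mu,\Sigma)$ be the Chebyshev set of distributions with mean $\mu$ and covariance $\Sigma$. A pair $(P_0,P_1)$ is *feasible* if $P_c\in\mathcal M(\mu_c,\Sigma_c)$ for $c\in\{0,1\}$. For a convex $f:(0,\infty)\to\mathbb R$, the quantity of interest is
$$
L_f(\theta)\triangleq\inf\{D_f(P_1\|P_0):(P_0,P_1)\text{ feasible}\}. \tag{1}
$$

If $d=1$ and $\mu_0\ne\mu_1$, exactly one feasible pair lives on a common two-point set. This pair solves (1) for the $\chi^2$-divergence (Chapman & Robbins, 1951), the Kullback–Leibler divergence (Nishiyama & Sason, 2020) and the Hellinger distance (Nishiyama, 2020). Nishiyama (2020, Problem 1) asked which functions $f$ have this property. He later showed that an $\alpha$-divergence has it exactly when $\alpha\in[-1,2]$ (Nishiyama, 2021). He also found a sufficient condition for symmetric divergences with equal variances, and left asymmetric divergences and unequal variances open (Nishiyama, 2022a).

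In higher dimensions, the strongest results we know are due to Bach (2022; 2026). The first paper expresses the optimal moment bound on a compact space as a semi-infinite program and studies its relaxations. The second gives a spectral lower bound for arbitrary features, with a criterion for equality. These spectral bounds require $f$ to be operator convex, which excludes the total variation distance, the Bayes error and Rényi orders above two. For total variation, Nishiyama (2022b) gives a lower bound in every dimension and a tight bound for $d=1$. For the worst-case Bayes error, Frigyik & Gupta (2011) give upper and lower bounds that can differ by a factor of two.

The natural candidate minimizer can be described in the language of robust classification. Nguyen, Si & Blanchet (2020) score an observation $x$ by the largest mass that a distribution in a moment ambiguity set can give it, and they classify by the ratio of two such scores. For Chebyshev sets, the formula of Marshall & Olkin (1960) gives these *optimistic scores* and their ratio as
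$$
s_c(x)\triangleq\sup_{Q\in\mathcal M(\mu_c,\Sigma_c)}Q(\{x\})=\frac1{1+(x-\mu_c)^\top\Sigma_c^{-1}(x-\mu_c)},\qquad \mathcal R(x)\triangleq\frac{s_1(x)}{s_0(x)}.
$$
The maximizing distribution changes with $x$, so $\mathcal R$ is not by construction the likelihood ratio of a feasible pair. It becomes one when restricted to its critical points.

To state this, put $\Delta=\mu_1-\mu_0$, $a=\Sigma_0^{-1/2}\Delta$, $B=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}$, and
$$
T\triangleq\begin{pmatrix}1&a^\top\\ a&B+aa^\top\end{pmatrix}\succ0,\qquad e\triangleq(1,0,\dots,0)^\top .
$$
Let $t_0\le\dots\le t_d$ be the eigenvalues of $T$, with orthonormal eigenvectors $u_i$, and let $w_i=(e^\top u_i)^2$. Then $\sum_iw_i=\sum_iw_it_i=1$. Define
$$
S_f(\theta)\triangleq e^\top f(T)e=\sum_{i=0}^dw_if(t_i).
$$
We call $\theta$ *regular* if the $t_i$ are distinct and the $w_i$ are positive. Regular data form an open dense set. For $d=1$, regularity means $\mu_0\neq\mu_1$.

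**Proposition 1.1 (Simplex pair).** *If $\theta$ is regular, then $\mathcal R$ has exactly $d+1$ critical points $x_0,\dots,x_d$. They are affinely independent and satisfy $\mathcal R(x_i)=t_i$ and $s_0(x_i)=w_i$. The* simplex pair
$$
P_c^\star\triangleq\sum_{i=0}^ds_c(x_i)\,\delta_{x_i},\qquad c\in\{0,1\},
$$
*is the only feasible pair supported on a common set of at most $d+1$ points, and $D_f(P_1^\star\|P_0^\star)=S_f(\theta)$.*

*Conversely, let two probability measures have the same support of $d+1$ affinely independent points, with distinct likelihood ratios at these points. Then their moments are regular, and they form the corresponding simplex pair.*

This construction is a moment analogue of the minimal reverse test of Matsumoto (2013). It extends Nishiyama's question to every dimension: for which $f$ does the simplex pair solve (1)? We obtain the following results.

- We compute $L_f(\theta)$ for every convex $f$. It is the largest value of $S_g(\theta)$ over operator convex minorants $g$ of $f$, and a family of minorants with $2d+2$ parameters suffices. For Rényi orders above two and for the Bayes error, the answer is a closed expression in the optimistic scores.
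- We characterize the functions $f$ for which the simplex pair is optimal, with no smoothness or symmetry assumption. This solves Nishiyama's problem. We also locate the resulting classes in the hierarchy of matrix convex functions.

The appendices contain the proofs.

**Notations.** If $p_0,p_1$ are densities with respect to a common measure, then $D_f(P_1\|P_0)=\int p_0f(p_1/p_0)$. Here $f(0)=f(0+)$, $0f(0/0)=0$, and $0f(p/0)=p\lim_{t\to\infty}f(t)/t$. We use the standard facts that $D_f$ is jointly convex, is at least $f(1)$, and satisfies the data processing inequality. The symbols $\mathbb E_c$, $\operatorname{Var}_c$ and $\operatorname{Cov}_c$ refer to $P_c$. The class $\mathcal K_n$ consists of the functions that are convex, in the order $\preceq$, on positive definite Hermitian $n\times n$ matrices. A function is *operator convex* if it lies in every $\mathcal K_n$. Divided differences are written $[z_0,\dots,z_m]f$.

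## 2. Pairs Compatible with Given Moments

Excess covariance can be carried by a small mass far from the origin, at almost no cost in divergence. The covariance constraints in (1) may therefore be relaxed to inequalities.

**Lemma 2.1 (Relaxation).** *For every convex $f$, the function $L_f$ is finite and continuous. If $Q_c$ has mean $\mu_c$ and covariance $\preceq\Sigma_c$ for $c\in\{0,1\}$, then $D_f(Q_1\|Q_0)\ge L_f(\theta)$.*

For $\lambda\in[0,1]$, define
$$
r_\lambda(t)=1-\lambda+\lambda t,\qquad k_\lambda(t)=\frac{(t-1)^2}{r_\lambda(t)},\qquad \Sigma_\lambda=(1-\lambda)\Sigma_0+\lambda\Sigma_1,\qquad m_\lambda=\Delta^\top\Sigma_\lambda^{-1}\Delta .
$$
Each $D_{k_\lambda}$ is a weighted $\chi^2$-divergence. A function $g$ on $(0,\infty)$ is operator convex if and only if
$$
g(t)=b_0+b_1(t-1)+\int_{[0,1]}k_\lambda(t)\,\rho(d\lambda) \tag{2}
$$
for some reals $b_0,b_1$ and a finite measure $\rho\ge0$ (Lesniewski & Ruskai, 1999; see Bach, 2026, for this parametrization).

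**Theorem 2.2 (A complete set of inequalities).** *Let $P_0,P_1$ be probability measures on any measurable space $\Omega$. The following are equivalent.*

(i) *Some measurable $X:\Omega\to\mathbb R^d$ satisfies $\mathbb E_cX=\mu_c$ and $\operatorname{Cov}_cX\preceq\Sigma_c$ for $c\in\{0,1\}$.*

(ii) *For every $\lambda\in(0,1)$,*
$$
D_{k_\lambda}(P_1\|P_0)\ge\frac{m_\lambda}{1+\lambda(1-\lambda)m_\lambda}. \tag{3}
$$

(iii) *$D_g(P_1\|P_0)\ge S_g(\theta)$ for every operator convex $g$.*

Inequality (3) is the Chapman–Robbins bound applied to a mixture of $P_0$ and $P_1$. The implication (i)$\Rightarrow$(iii) is the bound of Bach (2026) for the features $(1,x)$. What we need is the converse, which says that the moments restrict the likelihood ratio only through (3). It is a probabilistic form of Ameur's (2003) theorem that Hilbert couples are exact Calderón couples. We give a direct proof by separation.

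## 3. The Tight Bound for a General Divergence

Theorem 2.2 removes the feature space from (1) and leaves a linear program over the law of the likelihood ratio. The dual of that program gives the following formula.

**Theorem 3.1 (Tight bound).** *For every convex $f$ and every $\theta$,*
$$
L_f(\theta)=\max\{S_g(\theta): g\text{ operator convex},\ g\le f\text{ on }(0,\infty)\}. \tag{4}
$$
*The maximum is attained by a function of the form*
$$
g(t)=b_0+b_1(t-1)+\sum_{j=1}^d\beta_jk_{\lambda_j}(t),\qquad \beta_j\ge0,\quad\lambda_j\in[0,1]. \tag{5}
$$

For operator convex $f$, (4) reads $L_f=S_f$. For regular data, this special case also follows by combining Bach's inequality with Proposition 1.1. The substance of the theorem is that operator convex minorants lose nothing for any other $f$. In the next two results, the optimistic scores give the value explicitly.

**Proposition 3.2 (Rényi divergences).** *The infimum over feasible pairs of the Rényi divergence $\frac1{\alpha-1}\log\int p_1^\alpha p_0^{1-\alpha}$, read as the Kullback–Leibler divergence at $\alpha=1$, is*
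$$
\begin{cases}
\frac1{\alpha-1}\log e^\top T^\alpha e,&\alpha\in(0,1)\cup(1,2],\\[2pt]
e^\top(T\log T)e,&\alpha=1,\\[2pt]
-\log s_0(\mu_1),&2\le\alpha<\infty .
\end{cases}
$$

Beyond order two, the tight bound therefore depends on neither $\alpha$ nor $\Sigma_1$. For $d=1$, the minimizing construction is essentially the one Nishiyama (2021) used to show that the two-point pair can fail.

**Proposition 3.3 (Worst-case Bayes error).** *For class priors $\pi_0,\pi_1>0$,*
$$
\sup_{(P_0,P_1)\text{ feasible}}\int\min(\pi_0p_0,\pi_1p_1)=\max_{x\in\mathbb R^d}\min\{\pi_0s_0(x),\pi_1s_1(x)\}. \tag{6}
$$
*In particular, the infimum of the total variation distance is $\kappa/(1+\kappa)$, where $\kappa=\max_{\lambda\in[0,1]}\lambda(1-\lambda)m_\lambda$.*

Frigyik & Gupta (2011) proved the inequality $\ge$ in (6) for $d=1$ by giving both classes a common atom. Their two-class, two-moment lower bound is thus exact, and it extends to every dimension. For $d=1$, the total variation formula is that of Nishiyama (2022b).

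Taking further suprema in (6) shows that it also holds for unions of Chebyshev sets, with a supremum over $x$ and the corresponding optimistic scores. This covers the moment-divergence balls of Nguyen, Si & Blanchet (2020), whose Theorem 3.1 computes those scores.

## 4. Optimality of the Simplex Pair

Let $\mathcal F_d$ be the class of convex $f$ for which the simplex pair solves (1) for every regular $\theta$ in dimension $d$. Nishiyama's problem is to describe $\mathcal F_1$. The description compares $f$ with its chords and tangents.

**Definition 4.1 (Gap matrix).** Let $t_0,\dots,t_d$ be distinct points at which $f$ is differentiable. For $i\neq j$, let $\ell_{ij}$ be the affine function that agrees with $f$ at $t_i$ and $t_j$. Let $\ell_{ii}$ be the tangent at $t_i$. The *gap matrix* with these nodes is
$$
\Gamma_f(t)\triangleq\big(f(t)-\ell_{ij}(t)\big)_{i,j=0}^d,\qquad t>0 .
$$

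**Theorem 4.2 (Optimality criterion).** *Let $f$ be convex.*

(a) *Suppose that $\theta$ is regular and that $f$ is differentiable at the eigenvalues of $T$. With these eigenvalues as nodes, the simplex pair solves (1) if and only if $\Gamma_f(t)\succeq0$ for all $t>0$.*

(b) *We have $f\in\mathcal F_d$ if and only if $\Gamma_f(t)\succeq0$ for all $t>0$ and all differentiability points $t_0<\dots<t_d$ with $t_0<1<t_d$.*

For $d=1$, the criterion is a single scalar inequality.

**Corollary 4.3 (Solution of Nishiyama's problem).** *Let $f$ be convex. The two-point pair minimizes $D_f$ for all prescribed variances and all distinct means if and only if*
$$
\Big(f(t)-\frac{(v-t)f(u)+(t-u)f(v)}{v-u}\Big)^2\le\big(f(t)-f(u)-f'(u)(t-u)\big)\big(f(t)-f(v)-f'(v)(t-v)\big)
$$
*for all $t>0$ and all $0<u<1<v$ at which $f$ is differentiable.*

In words, the gap between $f$ and a chord across $1$ must not exceed the geometric mean of the gaps between $f$ and the tangents at the chord's endpoints.

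Up to diagonal scaling, $\Gamma_f$ is the matrix of second divided differences that Kraus (1936) used to describe matrix convexity. Theorem 4.2 tests it only on nodes that straddle $1$, because a likelihood ratio has mean one. This restriction changes the class of functions.

**Theorem 4.4 (Relation to matrix convexity).** *For every $d\ge1$,*
$$
\mathcal K_{d+1}\subsetneq\mathcal F_d\subseteq\mathcal K_d .
$$
*Hence $\mathcal F_1\supsetneq\mathcal F_2\supsetneq\cdots$, and $\bigcap_d\mathcal F_d$ is exactly the class of operator convex functions. Moreover, $f\in\mathcal K_{d+1}$ if and only if $t\mapsto f(\gamma t)$ lies in $\mathcal F_d$ for every $\gamma>0$.*

Rescaling the argument of $f$ amounts to changing the prior odds of the classes. Matrix convexity of order $d+1$ therefore means that the simplex pair is optimal in dimension $d$ for every prior.

The theorem also gives a simple sufficient condition. A $C^4$ function with $f''>0$ lies in $\mathcal K_2$ if and only if $(f'')^{-1/3}$ is concave (Hansen & Tomiyama, 2007), so this concavity implies $f\in\mathcal F_1$. For the $\alpha$-divergence we have $f''(t)=t^{\alpha-2}$, and rescaling changes $f$ only by a positive factor and an affine term. The condition is then necessary as well. It reads $(2-\alpha)/3\in[0,1]$, which recovers Nishiyama's range $\alpha\in[-1,2]$.

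## 5. A Worked Example

Take $d=2$ and
$$
\mu_0=\begin{pmatrix}4\\1\end{pmatrix},\quad\Sigma_0=\begin{pmatrix}20&-4\\-4&8\end{pmatrix},\quad\mu_1=\begin{pmatrix}1\\4\end{pmatrix},\quad\Sigma_1=\begin{pmatrix}8&-4\\-4&20\end{pmatrix}.
$$
The critical points of $\mathcal R$ are $(9,0)$, $(0,0)$ and $(0,9)$. The scores there are $(\frac49,\frac49,\frac19)$ for class $0$ and $(\frac19,\frac49,\frac49)$ for class $1$. We also have $m_\lambda=5/(4+4\lambda(1-\lambda))$, so $\kappa=\frac14$ and $s_0(\mu_1)=\frac49$. The results above give these exact values.

| $f(t)$ | Value at the simplex pair | Tight bound $L_f$ |
|---|---|---|
| $t\log t$ | $\frac23\log2$ | $\frac23\log 2$ |
| $1-\sqrt t$ | $1/9$ | $1/9$ |
| $(t-1)^2$ | $5/4$ | $5/4$ |
| $t^3-1$ | $105/16$ | $65/16$ |
| $\frac12\lvert t-1\rvert$ | $1/3$ | $1/5$ |

In the last row, the bound is approached by giving both classes an atom of mass close to $4/5$ at the point $(2,2)$.

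## Appendix A. Proof of Section 1

In all appendices, $v(x)=(1,x^\top)^\top$. The *moment matrix* of a distribution is the expectation of $vv^\top$, and $M_c$ is the moment matrix determined by $(\mu_c,\Sigma_c)$. Block inversion gives
$$
v(x)^\top M_c^{-1}v(x)=1/s_c(x). \tag{A.1}
$$

**Proof of Proposition 1.1.** Use the coordinates $\Sigma_0^{-1/2}(x-\mu_0)$, in which $M_0=I$ and $M_1=T$. By (A.1), $\mathcal R(x)=\Phi(v(x))$, where $\Phi(v)=v^\top v/v^\top T^{-1}v$. Since $\Phi$ is homogeneous of degree zero, $v^\top\nabla\Phi(v)=0$. So if the last $d$ partial derivatives of $\Phi$ vanish at $v(x)$, the first one does too. Hence $x$ is critical exactly when $v(x)$ is an eigenvector of $T$.

For regular $\theta$ there are $d+1$ such points, given by $v(x_i)=u_i/(e^\top u_i)$. These vectors are linearly independent. Equation (A.1) gives $s_0(x_i)=w_i$ and $s_1(x_i)=t_iw_i$. The moment matrices of $P_0^\star$ and $P_1^\star$ are therefore $\sum_iu_iu_i^\top=I$ and $\sum_it_iu_iu_i^\top=T$. Thus the pair is feasible, and its divergence is $S_f(\theta)$.

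Now let $\theta$ be arbitrary, and let a feasible pair have masses $p_{c,i}$ on at most $d+1$ points $y_i$. Both moment matrices have full rank, so there are exactly $d+1$ points and all masses are positive. The identity $\sum_ip_{0,i}v(y_i)v(y_i)^\top=I$ shows that the vectors $\sqrt{p_{0,i}}\,v(y_i)$ are orthonormal. Hence $T=\sum_ip_{1,i}v(y_i)v(y_i)^\top$ is a spectral decomposition with eigenvalues $p_{1,i}/p_{0,i}$ and weights $w_i=p_{0,i}$. This proves uniqueness and the converse statement. $\square$

By the Vandermonde formula, $\theta$ is regular exactly when $\det[e,Te,\dots,T^de]\neq0$. This is a polynomial in $(a,B)$, and it is not identically zero by the converse just proved. So regular data are open and dense.

## Appendix B. Proofs of Section 2

**Proof of Lemma 2.1.** Regard $L_f$ as a function of $(M_0,M_1)$. Its domain is the relatively open convex set of pairs of positive definite matrices with upper-left entry $1$. Joint convexity of $D_f$ makes $L_f$ convex, and $L_f\ge f(1)$.

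For small $\varepsilon>0$, the matrices
$$
\frac{(1-\varepsilon)M_c-\varepsilon M_{1-c}}{1-2\varepsilon},\qquad c\in\{0,1\},
$$
are positive definite with upper-left entry $1$. They are thus the moment matrices of Gaussian distributions $N_c$. The pair $P_c=(1-\varepsilon)N_c+\varepsilon N_{1-c}$ is feasible, and its likelihood ratio lies in a compact subinterval of $(0,\infty)$. So $L_f$ is finite. A finite convex function on a relatively open convex set is continuous.

For the last claim, assume $D_f(Q_1\|Q_0)<\infty$ and fix $\gamma>0$. By finiteness, there are centered distributions $G_c$ with covariances $\Sigma_c-\operatorname{Cov}(Q_c)+\gamma I$ and $D_f(G_1\|G_0)<\infty$. Let $G_c^\eta$ be the image of $G_c$ under $x\mapsto x/\sqrt\eta$. The mixtures $(1-\eta)Q_c+\eta G_c^\eta$ have divergence at most
$$
(1-\eta)D_f(Q_1\|Q_0)+\eta D_f(G_1\|G_0).
$$
As $\eta\downarrow0$, their means and covariances tend to $(\mu_c,\Sigma_c+\gamma I)$. Let $\eta\downarrow0$ and then $\gamma\downarrow0$, and use the continuity of $L_f$. $\square$

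**Proof of Theorem 2.2.** We first compute $S_{k_\lambda}$. We have $(T-I)e=(0,a^\top)^\top$. The Schur complement of the upper-left entry of $r_\lambda(T)$ is $(1-\lambda)I+\lambda B+\lambda(1-\lambda)aa^\top$. The Sherman–Morrison formula then gives
$$
S_{k_\lambda}(\theta)=\frac{m_\lambda}{1+\lambda(1-\lambda)m_\lambda},\qquad\lambda\in[0,1]. \tag{A.2}
$$
This proves (iii)$\Rightarrow$(ii). If $\Delta=0$, then $Te=e$ and all three statements hold, with $X$ constant in (i). Assume from now on that $\Delta\ne0$.

Let $P_\lambda=(1-\lambda)P_0+\lambda P_1$, with density $p_\lambda$, and write $D_\lambda=D_{k_\lambda}(P_1\|P_0)=\int(p_1-p_0)^2/p_\lambda$. Every $h\in L^2(P_0+P_1)$ satisfies
$$
\operatorname{Var}_{P_\lambda}h=(1-\lambda)\operatorname{Var}_0h+\lambda\operatorname{Var}_1h+\lambda(1-\lambda)(\mathbb E_1h-\mathbb E_0h)^2. \tag{A.3}
$$

*(i)$\Rightarrow$(iii).* Fix $\lambda\in[0,1]$ with $D_\lambda<\infty$, and take $h=\Delta^\top\Sigma_\lambda^{-1}X$. The Cauchy–Schwarz inequality and (A.3) give
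$$
m_\lambda^2=(\mathbb E_1h-\mathbb E_0h)^2\le D_\lambda\operatorname{Var}_{P_\lambda}h\le D_\lambda\big(m_\lambda+\lambda(1-\lambda)m_\lambda^2\big).
$$
So $D_\lambda\ge S_{k_\lambda}(\theta)$ on all of $[0,1]$. For $g$ as in (2), Tonelli's theorem gives $D_g=b_0+\int D_\lambda\,\rho(d\lambda)\ge S_g(\theta)$. The boundary conventions at $t=0$ and $t=\infty$ pass through the integral by monotone convergence.

*(ii)$\Rightarrow$(i).* For $\lambda\in(0,1)$ we have $0<D_\lambda<\infty$. The bounded function $h_\lambda=(p_1-p_0)/(D_\lambda p_\lambda)$ satisfies $\mathbb E_1h_\lambda-\mathbb E_0h_\lambda=1$ and $\operatorname{Var}_{P_\lambda}h_\lambda=1/D_\lambda$. By (A.3) and (3),
$$
(1-\lambda)\operatorname{Var}_0h_\lambda+\lambda\operatorname{Var}_1h_\lambda=\frac1{D_\lambda}-\lambda(1-\lambda)\le\frac1{m_\lambda}. \tag{A.4}
$$

Let $\mathcal X$ be the set of $X\in L^2(P_0+P_1;\mathbb R^d)$ with $\mathbb E_cX=\mu_c$ for both $c$. It contains $\mu_0+(h_{1/2}-\mathbb E_0h_{1/2})\Delta$. Let $\mathcal C$ be the set of pairs of symmetric matrices $(W_0,W_1)$ such that some $X\in\mathcal X$ has $\operatorname{Cov}_cX\preceq W_c$ for both $c$.

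For each $y$, the functional $X\mapsto\mathbb E_c(y^\top(X-\mu_c))^2$ is convex and continuous, hence weakly lower semicontinuous. Convexity of these functionals makes $\mathcal C$ convex. It is also closed: the witnesses $X$ for a convergent sequence in $\mathcal C$ are bounded in $L^2$, and any weak limit point is a witness for the limit.

Suppose that $(\Sigma_0,\Sigma_1)\notin\mathcal C$. Strict separation gives symmetric matrices $A_0,A_1$ with
$$
\sum_c\operatorname{Tr}[A_c\Sigma_c]<\inf_{(W_0,W_1)\in\mathcal C}\sum_c\operatorname{Tr}[A_cW_c]. \tag{A.5}
$$
The set $\mathcal C$ is stable under adding positive semidefinite matrices, so $A_c\succeq0$. Adding $\varepsilon I$ to each $A_c$ does not decrease the right side, so we may assume $A_c\succ0$. Simultaneous diagonalization then gives a basis $y_1,\dots,y_d$ and numbers $\lambda_j\in(0,1)$ with
$$
A_0=\sum_j(1-\lambda_j)y_jy_j^\top,\qquad A_1=\sum_j\lambda_jy_jy_j^\top .
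$$
Define $X\in\mathcal X$ by $y_j^\top X=y_j^\top\mu_0+(y_j^\top\Delta)(h_{\lambda_j}-\mathbb E_0h_{\lambda_j})$. By (A.4) and the Cauchy–Schwarz inequality,
$$
\sum_c\operatorname{Tr}[A_c\operatorname{Cov}_cX]\le\sum_j\frac{(y_j^\top\Delta)^2}{m_{\lambda_j}}\le\sum_jy_j^\top\Sigma_{\lambda_j}y_j=\sum_c\operatorname{Tr}[A_c\Sigma_c].
$$
This contradicts (A.5). $\square$

## Appendix C. Proofs of Section 3

For $\lambda>0$ we have $k_\lambda=(r_\lambda-2+1/r_\lambda)/\lambda^2$. Therefore
$$
[z_0,\dots,z_m]k_\lambda=\frac{(-\lambda)^{m-2}}{\prod_{l=0}^mr_\lambda(z_l)},\qquad m\ge2. \tag{A.6}
$$
With $0^0=1$, this also holds for $\lambda=0$.

**Proof of Theorem 3.1.** If $g\le f$ is operator convex, then every feasible pair satisfies $D_f\ge D_g\ge S_g(\theta)$ by Theorem 2.2. It remains to find $g\le f$ of the form (5) with $S_g(\theta)\ge L_f(\theta)$.

*Step 1: a linear program.* Let $\mathcal N$ be the convex set of finitely supported probability measures on $(0,\infty)$ with mean $1$. Put
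$$
V=\inf\Big\{\int f\,d\nu:\ \nu\in\mathcal N,\ \int k_\lambda\,d\nu\ge S_{k_\lambda}(\theta)\ \text{ for all }\lambda\in[0,1]\Big\}.
$$
For any admissible $\nu$, the pair $P_0=\nu$, $P_1(dt)=t\,\nu(dt)$ satisfies (3), so Theorem 2.2 supplies a statistic $X$. Apply Lemma 2.1 to the two laws of $X$, and then the data processing inequality. This gives $L_f(\theta)\le\int f\,d\nu$. Hence $L_f(\theta)\le V$.

*Step 2: duality.* The constraint is affine in $\nu$ and takes values in $C[0,1]$. Start from $\sum_iw_i\delta_{t_i}$ and split each atom equally between $t_i/2$ and $3t_i/2$. Every $k_\lambda$ is strictly convex, so the resulting measure satisfies all constraints strictly. Thus Slater's condition holds in $C[0,1]$, and $V$ is finite.

Under these two conditions, the Lagrange duality theorem (Luenberger, 1969, §8.6, Theorem 1) gives a nonnegative multiplier in the dual space at which the dual function equals $V$. That is, there is a finite measure $\rho\ge0$ on $[0,1]$ such that $G=\int k_\lambda\,\rho(d\lambda)$ satisfies
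$$
V=S_G(\theta)+\inf_{\nu\in\mathcal N}\int(f-G)\,d\nu .
$$
Call the last infimum $b_0$. It is the value at $1$ of the convex envelope of $f-G$ on $(0,\infty)$. This envelope is finite at an interior point, so it is finite everywhere and has a supporting line at $1$. Hence $b_0+b_1(t-1)\le f(t)-G(t)$ for some $b_1$ and all $t>0$. The function $g=b_0+b_1(t-1)+G$ is operator convex, lies below $f$, and has $S_g(\theta)=V$. This proves (4).

*Step 3: reduction to $d$ terms.* If $\rho$ is supported on at most $d$ points, we are done. Otherwise, let $z_0,\dots,z_{2d+1}$ be the list $t_0,t_0,\dots,t_d,t_d$. Put $\Pi(\lambda)=\prod_lr_\lambda(z_l)$ and $\sigma=\rho/\Pi$. Let $\tilde\sigma$ be the $d$-point Gauss quadrature of $\sigma$. It has positive weights and nodes in $[0,1]$. The error $\int\varphi\,d(\sigma-\tilde\sigma)$ vanishes for polynomials $\varphi$ of degree at most $2d-1$, and it is nonnegative whenever $\varphi^{(2d)}\ge0$.

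Put $E=\int k_\lambda\,\Pi(\lambda)\,d(\sigma-\tilde\sigma)$. For $2\le m\le2d+1$, formula (A.6) gives
$$
[z_0,\dots,z_m]E=\int(-\lambda)^{m-2}\prod_{l>m}r_\lambda(z_l)\,d(\sigma-\tilde\sigma)=0,
$$
because the integrand has degree at most $2d-1$. Newton's interpolation formula therefore gives an affine function $A$ with
$$
E(t)-A(t)=\prod_{i=0}^d(t-t_i)^2\int\frac{\lambda^{2d}}{r_\lambda(t)}\,d(\sigma-\tilde\sigma).
$$
The derivative of order $2d$ in $\lambda$ of the integrand is $(2d)!/r_\lambda(t)^{2d+1}>0$. So $E-A\ge0$, with equality at every $t_i$. The function $\tilde g=g-(E-A)$ has the form (5), lies below $f$, and satisfies $S_{\tilde g}(\theta)=S_g(\theta)$. $\square$

The next two proofs use the following construction. For $x\ne\mu_c$, put $s=s_c(x)$ and
$$
Q_{c,x}=s\,\delta_x+(1-s)\,\delta_{(\mu_c-sx)/(1-s)} .
$$
This distribution has mean $\mu_c$. By the Cauchy–Schwarz inequality, its covariance satisfies
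$$
\operatorname{Cov}(Q_{c,x})=\frac{(x-\mu_c)(x-\mu_c)^\top}{(x-\mu_c)^\top\Sigma_c^{-1}(x-\mu_c)}\preceq\Sigma_c .
$$
For $x=\mu_c$, put $Q_{c,x}=\delta_x$. In both cases $Q_{c,x}(\{x\})=s_c(x)$, and Lemma 2.1 applies.

**Proof of Proposition 3.2.** The functions $-t^\alpha$ for $0<\alpha<1$, $t\log t$, and $t^\alpha$ for $1<\alpha\le2$ are operator convex. Theorem 3.1 gives the first two cases.

Let $\alpha\ge2$. The Rényi divergence is nondecreasing in its order, so it is at least
$$
\log e^\top T^2e=\log(1+a^\top a)=-\log s_0(\mu_1).
$$
For $f(t)=t^\alpha$ we have $D_f(\delta_{\mu_1}\|Q_{0,\mu_1})=s_0(\mu_1)^{1-\alpha}$. Lemma 2.1 gives the matching upper bound. $\square$

**Proof of Proposition 3.3.** Take a feasible pair, and let $\omega$ be the measure with density $\min(\pi_0p_0,\pi_1p_1)$. Suppose that its mass $\beta$ is positive, and let $x$ be its barycenter. Then
$$
\pi_cM_c\succeq\int vv^\top d\omega\succeq\beta\,v(x)v(x)^\top .
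$$
By (A.1), this implies $\beta\le\pi_cs_c(x)$ for both $c$, which proves $\le$ in (6).

For the reverse inequality, apply Lemma 2.1 with $f(t)=-\min(\pi_0,\pi_1t)$ to the pair $(Q_{0,x},Q_{1,x})$, for each $x$. The maximum in (6) exists because the scores are continuous and vanish at infinity.

Finally, write $q_c=1/s_c-1$. The total variation distance is $1-\int\min(p_0,p_1)$, so by (6) its infimum is $\kappa/(1+\kappa)$ with $\kappa=\min_x\max(q_0,q_1)$. The minimax theorem gives
$$
\kappa=\max_{\lambda\in[0,1]}\min_x\big(\lambda q_0(x)+(1-\lambda)q_1(x)\big)=\max_{\lambda\in[0,1]}\lambda(1-\lambda)m_\lambda.\qquad\square
$$

## Appendix D. Proofs of Section 4

For smooth $f$, Newton's formula gives
$$
\Gamma_f(t)_{ij}=(t-t_i)(t-t_j)\,[t_i,t_j,t]f. \tag{A.7}
$$

**Proof of Theorem 4.2.** *(a), necessity.* Suppose that $L_f(\theta)=S_f(\theta)$, and take a maximizer $g\le f$ of the form (5). Then $\sum_iw_i(f-g)(t_i)=0$. All $w_i$ are positive, so $f-g$ attains its minimum value $0$ at every $t_i$. Hence $f$ and $g$ have the same values and derivatives at the nodes, and the same lines $\ell_{ij}$. By (A.6) and (A.7),
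$$
\Gamma_f(t)=(f-g)(t)\,\mathbf 1\mathbf 1^\top+\sum_{j=1}^d\frac{\beta_j}{r_{\lambda_j}(t)}\,\xi_j\xi_j^\top,\qquad\xi_j=\Big(\frac{t-t_i}{r_{\lambda_j}(t_i)}\Big)_{i=0}^d .
$$
This matrix is positive semidefinite.

*(a), sufficiency.* We build a quadratic dual certificate, of the kind Bach (2022; 2026) uses for operator convex functions. Let $\psi_0,\dots,\psi_d$ be the barycentric coordinates of the critical points of $\mathcal R$. These are affine functions on $\mathbb R^d$ with $\psi_i(x_j)=\mathbf 1\{i=j\}$ and $\sum_i\psi_i=1$. Write $\ell_{ij}(t)=\alpha_{ij}+\beta_{ij}t$. The inequality $\psi(x)^\top\Gamma_f(t)\psi(x)\ge0$ says that
$$
f(t)\ge U_0(x)+t\,U_1(x),\qquad U_0=\sum_{i,j}\alpha_{ij}\psi_i\psi_j,\quad U_1=\sum_{i,j}\beta_{ij}\psi_i\psi_j .
$$
Hence $p_0f(p_1/p_0)\ge U_0p_0+U_1p_1$ pointwise, where the boundary cases follow by letting $t\to0$ or $t\to\infty$. Every feasible pair thus satisfies $D_f(P_1\|P_0)\ge\mathbb E_0U_0+\mathbb E_1U_1$.

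The functions $U_c$ are quadratic, so the right side depends only on $\theta$. Evaluating it at the simplex pair gives $\sum_iw_i\ell_{ii}(t_i)=S_f(\theta)$.

*(b).* Let $f\in\mathcal F_d$, and take nodes with $t_0<1<t_d$. There are positive weights with $\sum_iw_i=\sum_iw_it_i=1$. Place the masses $w_i$ and $t_iw_i$ on the vertices of any simplex. By Proposition 1.1, this is the simplex pair of regular data with eigenvalues $t_i$. Part (a) gives $\Gamma_f\succeq0$.

Conversely, assume the condition and let $\theta$ be regular. Its eigenvalues are distinct and have weighted mean $1$, so $t_0<1<t_d$. A convex function is differentiable outside a countable set, so we can choose differentiability points $t_i^{(n)}\to t_i$. By moving a vanishing amount of mass between $w_0$ and $w_d$, we get positive weights $w_i^{(n)}\to w_i$ with $\sum_iw_i^{(n)}=\sum_iw_i^{(n)}t_i^{(n)}=1$ for large $n$.

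On the same vertices $x_i$, these define the simplex pairs of regular data $\theta_n\to\theta$. Part (a) gives $L_f(\theta_n)=S_f(\theta_n)$. By Lemma 2.1 and the continuity of $f$, the equality passes to the limit. $\square$

**Proof of Corollary 4.3.** The diagonal entries of $\Gamma_f$ are nonnegative by convexity. For $d=1$, the matrix is therefore positive semidefinite exactly when its determinant is nonnegative, which is the stated inequality. Theorem 4.2(b) settles the case of positive variances.

Zero variances impose no further condition. If $P_1=\delta_{\mu_1}$, then $D_f=sf(1/s)+(1-s)f(0)$, where $s=P_0(\{\mu_1\})$. This is nonincreasing in $s$, and the two-point law $Q_{0,\mu_1}$ maximizes $s$. The case $P_0=\delta_{\mu_0}$ is symmetric, and if both variances vanish there is only one feasible pair. $\square$

For Theorem 4.4 we need an identity and a lemma. The use of divided differences of $Fq^2$ follows Heinävaara (2018; 2019). The lemma is essentially known from that work, and we prove it in the form needed here.

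Take distinct nodes $z_1,\dots,z_n$ and $y\in\mathbb R^n$, and put $q(z)=\sum_iy_i\prod_{j\neq i}(z-z_j)$. As $y$ varies, $q$ runs through all real polynomials of degree less than $n$. For smooth $F$,
$$
\sum_{i,j}y_iy_j\,[z_i,z_j,z]F=[z_1,z_1,\dots,z_n,z_n,z](Fq^2). \tag{A.8}
$$
Indeed, for polynomial $F$ both sides equal
$$
\frac1{2\pi\mathrm i}\oint\frac{F(\zeta)}{\zeta-z}\Big(\sum_i\frac{y_i}{\zeta-z_i}\Big)^2d\zeta
$$
over a large circle. The general case follows by Hermite interpolation.

**Lemma D.1 (Matrix convexity through gap matrices).** *Let $n\ge2$ and let $f$ be convex. Then $f\in\mathcal K_n$ if and only if $\Gamma_f(t)\succeq0$ for all $t>0$ and every choice of $n$ distinct differentiability points as nodes.*

**Proof.** First let $f$ be smooth. Kraus's (1936) theorem states that $f\in\mathcal K_n$ if and only if $([t_i,t_j,t_1]f)_{i,j=1}^n\succeq0$ for all $t_1,\dots,t_n>0$. The gap condition implies this by (A.7), on letting $t\to t_1$ and using continuity in the nodes.

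Conversely, Kraus's condition and (A.8) give $[t_1,t_1,\dots,t_n,t_n,t_1](fq^2)\ge0$ for all distinct nodes and all $q$ of degree less than $n$. Letting the nodes merge gives $(fq^2)^{(2n)}\ge0$. By the mean value theorem, every divided difference of $fq^2$ of order $2n$ is nonnegative. Now (A.8) and (A.7) give $\Gamma_f\succeq0$.

For general convex $f$, put $f_\eta(t)=\int f(\gamma t)\,\omega_\eta(\gamma)\,d\gamma$, where $\omega_\eta$ is a smooth probability density supported in $[1-\eta,1+\eta]$. Each of the two properties passes from $f$ to the smooth function $f_\eta$ by averaging. For the gap condition, we use that $f$ is differentiable at all the points $\gamma t_i$ for all but countably many $\gamma$.

As $\eta\downarrow0$, we have $f_\eta\to f$ pointwise and $f_\eta'\to f'$ at every differentiability point. So each property also passes from the $f_\eta$ back to $f$. $\square$

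**Proof of Theorem 4.4.** Lemma D.1 and Theorem 4.2(b) give $\mathcal K_{d+1}\subseteq\mathcal F_d$.

The inclusion $\mathcal F_1\subseteq\mathcal K_1$ holds by definition. For $d\ge2$, any $d$ distinct nodes can be extended by one more differentiability point to a set that straddles $1$. The original gap matrix is a principal submatrix of the extended one, so $\mathcal F_d\subseteq\mathcal K_d$.

The gap matrix of $f(\gamma\,\cdot)$ at $t$ with nodes $t_i$ equals the gap matrix of $f$ at $\gamma t$ with nodes $\gamma t_i$. Any $d+1$ distinct nodes straddle some $\gamma>0$. Together with Lemma D.1, this proves the statement about rescaling.

It remains to construct $f\in\mathcal F_d\setminus\mathcal K_{d+1}$. We take
$$
f(t)=(1+t)F\Big(\frac t{1+t}\Big)
$$
with $F$ smooth and convex on $[0,1]$. This correspondence preserves convexity, affine functions, chords and tangents. So $\Gamma_f(t)=(1+t)\Gamma_F(z)$, where $z=t/(1+t)$ and the nodes are $z_i=t_i/(1+t_i)$. The point $t=1$ corresponds to $z=1/2$. For $\deg q\le d$, write
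$$
J(F,q)=[z_0,z_0,\dots,z_d,z_d,z](Fq^2).
$$
By (A.7) and (A.8), it suffices to find $F$ with two properties:

- $J(F,q)\ge0$ for all $q$, all $z$ and all distinct nodes in $(0,1)$ with $z_0<1/2$;
- $J(F,1)<0$ for some distinct points $z_0,\dots,z_d,z$ in $(0,1)$.

Let $F_0(z)=\sum_{k=1}^{d+1}(k+z)^{-1}$. On polynomials of degree at most $d$, use the norm given by $\|q\|^2=\sum_{k=1}^{d+1}q(-k)^2$. The left side of (A.8) gives, for all points in $(0,1)$,
$$
J(F_0,q)=\sum_{k=1}^{d+1}\frac{q(-k)^2}{(k+z)\prod_j(k+z_j)^2}\ge(d+2)^{-(2d+3)}\|q\|^2 .
$$
Choose a smooth, compactly supported $\varphi$ with $\varphi^{(2d+2)}(0)<0$, and put
$$
H(z)=\varepsilon^{2d+1}\varphi\big((z-\tfrac34)/\varepsilon\big).
$$
For small $\varepsilon$, the support of $H$ lies in $[0.7,0.8]$, and $\|H\|_{C^{2d}}=O(\varepsilon)$. If $z_0<1/2$, then $H$ vanishes near $z_0$, so
$$
J(H,q)=[z_1,z_1,\dots,z_d,z_d,z]\frac{Hq^2}{(\,\cdot-z_0)^2}.
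$$
This divided difference has order $2d$, and $z_0$ is at distance at least $0.2$ from the support of $H$. The mean value theorem gives $|J(H,q)|\le C\varepsilon\|q\|^2$, where $C$ depends only on $d$ and $\varphi$.

For small $\varepsilon$, the function $F=F_0+H$ is therefore convex and has the first property. Also, for small $\varepsilon$,
$$
F^{(2d+2)}(\tfrac34)=F_0^{(2d+2)}(\tfrac34)+\varepsilon^{-1}\varphi^{(2d+2)}(0)<0 .
$$
Taking all the points close to $3/4$ gives the second property.

The remaining claims follow from $\mathcal F_{d+1}\subseteq\mathcal K_{d+1}\subsetneq\mathcal F_d$. $\square$
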